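\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\epsilon}

\title{How many points per curve determine the structural expectation of a randomly warped function?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curves are generated by warping the time axis of an unknown piecewise monotone pattern. The law of the warping process is unknown and non parametric, and each curve is seen at a fixed number $n$ of random times. For every non monotone pattern we find the least $n$ that identifies the structural expectation. It is given by a rank condition on the sequence of peak and valley heights. If these heights are distinct, three points per curve suffice, however many oscillations there are. Two points do not suffice once some level is crossed three times. A cosine with $K$ monotone pieces needs exactly $K$ points. Below the threshold, identifiability fails even for smooth warps and without noise. From the threshold on, we construct an estimator that is consistent under Gaussian noise. Without noise, and if no local maximum has the height of a local minimum, we obtain asymptotic normality at the parametric rate.
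\end{abstract}
{\small\noindent\textbf{MSC 2020}: 62R10, 62G05, 62G20.}

\section{Statistical model for sparsely observed phase variations}\label{s_model}

Records of one phenomenon on many subjects often show the same peaks and valleys at different dates. A pointwise average blurs these features, and curve registration looks for an average that keeps them. Dupuy, Loubes and Maza \cite{DLM} defined such an average, the structural expectation, which needs neither a reference curve nor a model for the warps. In longitudinal studies, however, a subject may be seen only three or four times. No individual curve can then be aligned, and it is not clear that the data determine the structural expectation at all.

Registration has been based on landmarks \cite{KG}, on fitting criteria \cite{RL}, on dynamic time warping \cite{WG}, on convex averaging \cite{LM} and on the Fisher--Rao metric \cite{SW}. In \cite{DLM}, a central limit theorem is proved for $m$ increasing curves observed without noise at $n=m^{1/2+\alpha}$ grid points, and non monotone curves are made increasing by accumulating their variation. Chakraborty and Panaretos \cite{CP} give a full asymptotic theory for registration by accumulated variation, with noise and a random amplitude. All these methods work from the individual curves, and their guarantees require complete or increasingly dense records. Likelihood and deconvolution methods \cite{Ronn,GG,BG} pool the subjects, but restrict the warps to a finite dimensional family. Without warping, a bounded number of points per curve is enough for the mean and the covariance \cite{YMW}. On the other hand, in the neighbouring problem of averaging random distributions on the line, no bounded number of draws per distribution identifies the barycenter \cite[Proposition 3.1]{PSWG}. We know of no earlier identifiability result for the registration of non monotone curves with bounded $n$ and non parametric warps.

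We use the model of \cite{DLM}, with random observation times. A \emph{warping process} $H$ is a random increasing homeomorphism of $[0,1]$. Its expectation $\phi=\E H$ is again such a homeomorphism. A \emph{pattern} is a continuous function $f:[0,1]\to\R$ made of finitely many strictly monotone pieces. The random curve and its \emph{structural expectation} are
\[
X=f\circ H^{-1},\qquad f_{ES}=f\circ\phi^{-1}.
\]
For independent copies $X_1,\dots,X_m$ of $X$, we observe the times $t_{ik}$ and the values
\begin{equation}\label{model}
Y_{ik}=X_i(t_{ik})+\sigma\xi_{ik},\qquad i=1,\dots,m,\quad k=1,\dots,n.
\end{equation}
The $t_{ik}$ are uniform on $[0,1]$, the $\xi_{ik}$ are standard normal, and all are independent of each other and of the curves. The pattern, the law of $H$ and $\sigma\geq0$ are unknown. Write $W_i=(t_{ik},Y_{ik})_{k\leq n}$. Throughout, $n$ is fixed and only $m$ grows. Random times are needed here, since a fixed common grid says nothing about the timing between its nodes.

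The aim of this paper is to find, for each pattern, the least $n$ for which the law of $W_1$ determines $f_{ES}$, and to estimate $f_{ES}$ with that many points. The difficulty is that an observed value does not tell which oscillation of the pattern produced it.

Section~\ref{s_ident} defines an integer $\nu(f)$ and states that it is the exact threshold. Section~\ref{s_est} gives the estimators and their asymptotic properties. Section~\ref{s_ex} contains examples. The longer proofs are in Appendix~\ref{s_proofs}.

\section{Theoretical study of identifiability}\label{s_ident}

Let $0=s_0<\dots<s_K=1$ delimit the maximal monotone pieces of $f$, which we call \emph{laps}. Lap $j$ is $[s_{j-1},s_j]$, and its direction $\eps(j)$ is $+1$ if $f$ increases there and $-1$ otherwise. A level $y$ is \emph{regular} if it is not in $C(f)=\{f(s_0),\dots,f(s_K)\}$. For such a level, let $J(y)$ be the set of laps that cross it. For $j\in J(y)$, let $\tau_j(y)$ be the time at which $X$ crosses $y$ on its $j$th lap. Then
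\[
\theta_j(y)=\E\,\tau_j(y)
\]
is the inverse of $f_{ES}$ on its $j$th lap. Finally, let $\Gamma(t)$ be the variation of $X$ on $[0,t]$ divided by its variation on $[0,1]$. This is the monotonized curve of \cite{DLM}, normalized as in \cite{CP}.

\medskip\noindent\textbf{Assumptions.} Each statement says which of the following it uses.
\begin{itemize}
\item[(A1)] Almost surely, $H^{-1}$ admits a deterministic modulus of continuity.
\item[(A2)] Almost surely, $\Gamma$ and $\Gamma^{-1}$ are H\"older continuous, with a deterministic exponent and constant.
\item[(A3)] No increasing lap of $f$ starts at the same height as a decreasing lap.
\end{itemize}
The modulus and the constants need not be known. Assumption (A1) is weaker than the Lipschitz condition on $H^{-1}$ in \cite{DLM}, and it follows from (A2). Call $f$ a \emph{Morse} pattern if it is $C^\infty$ and $f''\neq0$ wherever $f'=0$. Then (A2) holds if $f$ is Morse and $H,H^{-1}$ are uniformly Lipschitz.

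\subsection{The sampling index of a pattern}

To each turning point $s_k$, $0<k<K$, attach the \emph{letter} $w_k=(f(s_k),\eps(k))$. It records the height, with sign $+$ for a peak and $-$ for a valley. The \emph{word} of $f$ is $w_1\cdots w_{K-1}$. For a word $u$, let $N_u(j)$ be the number of occurrences of $u$ as a subsequence, not necessarily consecutive, of $w_1\cdots w_{j-1}$. Thus $N_\emptyset=1$ and, for a letter $a$,
\begin{equation}\label{rec}
N_{ua}(j)=\sum_{k<j}\one\{w_k=a\}N_u(k).
\end{equation}
These are the binomial coefficients of words \cite[Chapter 6]{Lo}. Let $\cP_r$ be the space of functions on $\{1,\dots,K\}$ spanned by the $N_u$ with $u$ of length at most $r$, and put
\[
V_{2r+1}=\cP_r,\qquad V_{2r+2}=\cP_r+\eps\,\cP_r,\qquad r\geq0.
\]
Sorting pairs of occurrences by the word read on their union gives $\cP_r\cP_{r'}\subset\cP_{r+r'}$. Also $\eps\in\cP_1$, since $\eps$ drops by $2$ at each peak and rises by $2$ at each valley. Hence the spaces $V_n$ increase with $n$.

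\begin{definition}
The \emph{sampling index} $\nu(f)$ is the least $n$ such that, for every regular level $y$, every function on $J(y)$ is the restriction of an element of $V_n$.
\end{definition}

The set $J(y)$ is constant between consecutive points of $C(f)$. So $\nu(f)$ is found by computing the ranks of finitely many integer matrices.

\begin{proposition}\label{p_index}
Let $\kappa=\max_y|J(y)|$, and suppose that no letter occurs more than $q$ times in the word of $f$. Then
\[
\min(\kappa,3)\leq\nu(f)\leq\min(\kappa,2q+1).
\]
For $f(t)=\cos(K\pi t)$ we have $\nu(f)=K$.
\end{proposition}

\begin{proof}
The lower bound holds because $\dim V_1=1$ and $\dim V_2\leq2$. Next, $\one\{j>k\}$ is a function of $N_{w_k}(j)\in\{0,\dots,q\}$, hence a polynomial of degree at most $q$ in it. So $\cP_q$ contains all functions, and $\nu(f)\leq2q+1$.

Let $\R_r[j]$ denote the polynomials in $j$ of degree at most $r$. Since $j=1+\sum_aN_a(j)$,
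\begin{equation}\label{poly}
V_{2r+1}\supset\R_r[j]+\eps\,\R_{r-1}[j],\qquad V_{2r+2}\supset\R_r[j]+\eps\,\R_r[j].
\end{equation}
Directions alternate along $J(y)$. If $\kappa=2r+2$, each direction has at most $r+1$ laps in $J(y)$, and we interpolate on each separately. If $\kappa=2r+1$, we interpolate on the more frequent direction, and correct on the other one with an element of $(1\pm\eps)\R_{r-1}[j]$. So $\nu(f)\leq\kappa$.

For the cosine, $\kappa=K$ and $\one\{w_k=a\}=(1\pm\eps(k))/2$. Partial summation maps $\R_r[j]+\eps\R_r[j]$ into $\R_{r+1}[j]+\eps\R_r[j]$. By \eqref{rec} and induction, the inclusions \eqref{poly} are equalities. Hence $\dim V_n\leq n$ and $\nu(f)\geq K$.
\end{proof}

\subsection{The exact number of points per curve}

A tilde marks the objects of a second model.

\begin{theorem}[Identifiability threshold]\label{t_main}
Let $f$ be any pattern.
\begin{itemize}
\item[(i)] Let $n\geq\max(2,\nu(f))$. Let $\tilde f$ be any pattern, with any number of laps, and let $H$ and $\tilde H$ satisfy (A1). If $(f,H,\sigma)$ and $(\tilde f,\tilde H,\tilde\sigma)$ give the same law to $W_1$, then $f_{ES}=\tilde f_{ES}$. Moreover, $H\circ\phi^{-1}(t)$ and $\tilde H\circ\tilde\phi^{-1}(t)$ have the same law for every $t$.
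\item[(ii)] Let $n<\nu(f)$. There are warping processes $H$ and $\tilde H$, for which (A2) holds, such that $f\circ H^{-1}$ and $f\circ\tilde H^{-1}$ have the same $n$-dimensional marginals and different structural expectations. If $f$ is Morse, they can be taken to be $C^\infty$ diffeomorphisms, with deterministic bounds on each of their derivatives and on those of their inverses.
\end{itemize}
\end{theorem}

So $\nu(f)$ is the exact threshold for every non monotone pattern. Below it, no estimator is consistent for all warping laws, even if $\sigma=0$ and $f$ is known. Mixing an arbitrary warping law with a small proportion of each of the two laws in (ii) gives another such pair. The failure thus occurs in every total variation neighbourhood of every law.

Monotone patterns are those with $\nu(f)=1$. If $f$ is known to be increasing, one point is enough, because $f_{ES}^{-1}(y)=\Prob(X_1(t_{11})\leq y)$. The second point in (i) serves to exclude non monotone competitors.

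\begin{theorem}[Three points per curve]\label{t_three}
Suppose that no two peaks of $f$ have the same height, and no two valleys have the same height. Then Theorem~\ref{t_main}(i) holds with $n=3$ for arbitrary warping processes $H$ and $\tilde H$, without (A1). If some regular level is crossed at least three times, it fails for $n=2$.
\end{theorem}

\subsection{Reading the word from a few observations}\label{ss_read}

The positive results rest on the following observation. The number of peaks at height $c$ is the number of upcrossings of a level just below $c$, minus the number of upcrossings of $c$. An upcrossing is detected by two nearby points, so $r$ pairs of points give access to subwords of length $r$. One more point gives the signed crossings of a level $y$, and two more give the unsigned ones.

To make this precise, take a finite set $C\supset C(f)$, a level $y\notin C$, and $\eta>0$ such that the points of $C\cup\{y\}$ are more than $4\eta$ apart. We give each letter $a=(c,\pm)$ an entry level and an exit level, in one of two ways.
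\begin{itemize}
\item \emph{Exact gates.} The alphabet is $C\times\{+,-\}$. The entry level is $c\mp\eta$ and the exit level is $c$.
\item \emph{Loose gates}, used only under (A3). The alphabet is the set of letters of $f$. Given numbers $v_a$ with $|v_a-c|<\eta/2$, the entry level is $v_a\mp\eta$ and the exit level is $v_a\pm\eta$.
\end{itemize}
As in the Magnus expansion of a word \cite[Chapter 6]{Lo}, we use formal power series in noncommuting variables $Z_a$. A step from $x$ to $x'$ \emph{passes} a level of $a$ if that level lies strictly between $x$ and $x'$, and $x'-x$ has the sign of $a$. Put $\cZ(x,x')=1+Z_a$ if the step passes the entry level of $a$, and $\cZ(x,x')=(1+Z_a)^{-1}$ if it passes the exit level. Put $\cZ(x,x')=1$ if there is no such event, or more than one.

Let $P$ and $P'$ be formal linear combinations of words, of lengths at most $(n-1)/2$ and $(n-2)/2$ respectively. Write $P(j)=\sum_uP_uN_u(j)$. The functions $\eps P+P'$ so obtained are exactly the elements of $\eps V_n$. For a series $\Pi$, write $\langle P,\Pi\rangle=\sum_uP_u\Pi_u$, where $\Pi_u$ is the coefficient of the monomial $Z_u$ spelled by $u$. For real numbers $x_1,\dots,x_D$, define
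\begin{gather}
\Pi_i=\cZ(x_1,x_2)\cdots\cZ(x_{i-1},x_i),\qquad d_i=\one\{x_{i+1}>y\}-\one\{x_i>y\},\notag\\
S_l=\sum_{i<l}\big(\langle P,\Pi_i\rangle\, d_i+\langle P',\Pi_i\rangle\,|d_i|\big),\qquad l=1,\dots,D.\label{defS}
\end{gather}

\begin{lemma}\label{l_read}
Each $S_l$ is a sum of bounded functions of at most $n$ of the $x_i$. Suppose that $x_i=X(u_i)$, where $0<u_1<\dots<u_D<1$ cut $[0,1]$ into intervals on which $X$ oscillates by less than $\eta/2$. Suppose also that no $x_i$ is an entry level, an exit level or $y$. Then
\begin{equation}\label{read}
S_l=\sum_{j\in J(y)}(\eps P+P')(j)\,\one\{\tau_j(y)<u_l\}.
\end{equation}
\end{lemma}

\section{Estimators of the structural expectation}\label{s_est}

\subsection{A consistent estimator for noisy data}

Let $c=(c_0,\dots,c_K)$ have nonzero increments of alternating signs. Let $f_c$ be the piecewise linear pattern that visits these values at constant speed. With $c_k=f(s_k)$ we have $X=f_c\circ\Gamma$. A model is therefore a triple $\vartheta=(c,\text{law of }\Gamma,\sigma)$, and its structural expectation is $f_c\circ(\E\Gamma^{-1})^{-1}$. For an integer $R$, let $\cM_R$ be the set of models such that
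\[
K,\ |c_k|,\ \sigma\leq R,\qquad |c_k-c_{k-1}|\geq1/R,
\]
and such that $\Gamma,\Gamma^{-1}$ are almost surely H\"older with exponent $1/R$ and constant $R$. With the weak topology on laws, $\cM_R$ is compact and metrizable. Fix a dense sequence in each $\cM_R$.

Let $\mathbb P_\vartheta$ be the law of $W_1$ under $\vartheta$, and let $\mathbb P_m$ be the empirical law of the $W_i$. Let $\mathrm d$ be the $L^2$ distance between characteristic functions, for the standard Gaussian measure on $\R^{2n}$. Let $\hat R$ be the least $R\leq m$ whose dense sequence contains a model with $\mathrm d(\mathbb P_\vartheta,\mathbb P_m)<m^{-1/4}$. Let $\hat\vartheta$ be the first such model, or a fixed model if there is none. Denote by $\hat K$, $\hat c$ and $\widehat{f_{ES}}$ its number of laps, its heights and its structural expectation.

\begin{theorem}[Consistency]\label{t_cons}
Assume (A2), and let $n\geq\max(2,\nu(f))$ and $\sigma\geq0$. Then
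\[
\big\|\widehat{f_{ES}}-f_{ES}\big\|_\infty\xrightarrow[m\to\infty]{a.s.}0.
\]
Moreover, almost surely, $\hat K=K$ for large $m$ and $\hat c_k\to f(s_k)$ for each $k$.
\end{theorem}

\subsection{The parametric rate for noiseless data}

As in \cite{DLM}, we first estimate the inverse of $f_{ES}$, here lap by lap. Fix a compact interval $I$ of regular levels and a lap $j$ that crosses it. The estimator uses two constants $\eta>0$ and $D\geq n$, which do not depend on $m$ and must satisfy the following condition.
\begin{itemize}
\item[(T)] The points of $C(f)$ are more than $4\eta$ from each other and from $I$. Almost surely, $X$ oscillates by less than $\eta/2$ on every interval of length $2/D$.
\end{itemize}
Under (A1), this holds for every small enough $\eta$ and then every large enough $D$.

Suppose first that the word is known. If $n\geq\nu(f)$, the linear system $\eps P+P'=\one_{\{j\}}$ on $J(y)$ has a solution, the same for all $y\in I$. Take the one with the smallest sum of squared coefficients. Use loose gates with centres $v=(v_a)$, and expand the products in \eqref{defS} to write
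\[
1-\frac1D\sum_{l=1}^DS_l=\sum_{A\subset\{1,\dots,D\},\ |A|=n}T_A\big((x_l)_{l\in A}\big).
\]
Each term is assigned, by a fixed rule, to a set $A$ that contains its coordinates. Now cut $[0,1]$ into $D$ equal bins. If the times of $W_i$ fall in $n$ different bins, forming the set $A$, put
\[
\Phi_{y,v}(W_i)=\frac{D^n}{n!}\,T_A(\text{the values }Y_{ik}\text{ in time order}).
\]
Otherwise put $\Phi_{y,v}(W_i)=0$.

The unknown word is read from $\hat c$, two heights being treated as equal when they differ by less than $\eta$. The directions and $J(y)$ are also read from $\hat c$, and $\hat v_a$ is the estimated height of the first occurrence of $a$. We set
\[
\hat\theta_j(y)=\frac1m\sum_{i=1}^m\Phi_{y,\hat v}(W_i),\qquad y\in I,
\]
with $\hat\theta_j=0$ if the construction is not defined. Let $\Phi_y$ be the kernel with gates centred at the true heights.

\begin{theorem}[Asymptotic normality]\label{t_clt}
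Assume (A2), (A3) and (T), and let $\sigma=0$ and $n\geq\max(2,\nu(f))$. Then, in $\ell^\infty(I)$,
\[
\sqrt m\,(\hat\theta_j-\theta_j)\xrightarrow[m\to\infty]{\mathcal D}G,
\]
where $G$ is a centred Gaussian process with covariance $\mathrm{cov}(\Phi_y(W_1),\Phi_{y'}(W_1))$.
\end{theorem}

\begin{corollary}\label{c_band}
Under the same assumptions, let $\hat s^2(y)$ be the empirical variance of the $\Phi_{y,\hat v}(W_i)$, and let $z_{1-\alpha/2}$ be the standard normal quantile. Then $\hat\theta_j(y)\pm z_{1-\alpha/2}\,\hat s(y)/\sqrt m$ is a confidence interval for $\theta_j(y)$ of asymptotic level $1-\alpha$. Suppose further that $t=\theta_j(y_0)$ with $y_0$ interior to $I$, and that $f_{ES}'(t)$ exists and is nonzero. Then the estimator
\[
\hat y=\min I+\mathrm{Leb}\{y\in I:\ \eps(j)(\hat\theta_j(y)-t)<0\}
\]
satisfies $\sqrt m\,(\hat y-f_{ES}(t))\to-f_{ES}'(t)\,G(y_0)$ in distribution.
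\end{corollary}

\section{Examples and comments}\label{s_ex}

\paragraph{A damped oscillation.} The non monotone test function of \cite{DLM} is $\sin(6\pi t)/(6\pi t)$. It has six laps, its turning heights are distinct, and it satisfies (A3). Small negative levels are crossed six times. So $\nu(f)=3$. Two points per curve do not identify the structural expectation, while three noiseless points give the rate $m^{-1/2}$ of fully observed curves.

\paragraph{Pulses on a baseline.} Let $f$ consist of $p\geq3$ pulses of distinct heights, each rising from zero and returning to zero. Small positive levels are crossed $2p$ times. There are $p+1$ letters, so $\dim V_3\leq p+2<2p$. The peak counts separate all laps except the two around each valley, and these have opposite directions. Hence $\nu(f)=4$.

\paragraph{Periodic patterns.} A cosine with $p$ full periods needs $2p$ points per curve. Thus no fixed $n$ works for all patterns. Any perturbation that makes the turning heights distinct brings the index down to at most three, but (T) then requires a small $\eta$ and a large $D$.

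\paragraph{A random amplitude.} In the model of \cite{CP}, the curve is multiplied by a nonzero random factor. If $f(0)\neq0$, the $(n+1)$-dimensional marginals of the curve give the $n$-dimensional marginals of its ratio to its initial value. For known $\sigma$ and distinct turning heights, four points therefore identify $f_{ES}/f(0)$.

\medskip
The estimators of Section~\ref{s_est} show what is attainable at the threshold. We make no claim about their efficiency or their computing cost, and we prove no rate when $\sigma>0$.

\appendix
\section{Proofs and technical lemmas}\label{s_proofs}

We prove identifiability first, then its failure below the threshold, and finally the asymptotic results.

\subsection{Identifiability from the threshold on}

\begin{proof}[Proof of Lemma~\ref{l_read}]
Every $\cZ(x,x')$ has constant term $1$. So a coefficient of degree $r$ of $\Pi_i$ is a sum of products of at most $r$ functions of two coordinates. Also $d_i$ is a difference of functions of one coordinate, and $|d_i|$ is a function of two. The length restrictions on $P$ and $P'$ give the first claim.

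Call $y$ and the entry and exit levels \emph{thresholds}. Distinct thresholds are at least $\eta$ apart. For loose gates this uses that, by (A3), distinct letters have distinct heights. Each threshold is either in $C$ or more than $\eta/2$ from $C$. A \emph{crossing} is a time, interior to a lap of $X$, at which $X$ equals a threshold. Between two visits to the same threshold, $X$ turns at a different height, which lies in $C$. Hence each grid interval contains at most one crossing, and the two end intervals contain none. Touching a threshold at a turning point does not move $X$ to its other side. So a threshold lies strictly between $x_i$ and $x_{i+1}$ exactly when it is crossed in $(u_i,u_{i+1})$, and the directions agree.

Consider an increasing lap from $c'$ to $c''$. Only letters of sign $+$ contribute. For a letter with height in $(c',c'')$, the lap passes the entry level and then the exit level, and the two factors cancel. A letter of height $c'$ contributes nothing: for exact gates neither of its levels is crossed, and for loose gates (A3) excludes it. If the lap is lap $k<K$, it finally passes the entry level of $w_k=(c'',+)$ but not the exit level. Its total contribution is $1+Z_{w_k}$. Decreasing laps are symmetric. The part of a lap before its crossing of $y$ contributes $1$. Therefore, if $\tau_j(y)\in(u_i,u_{i+1})$,
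\[
\Pi_i=(1+Z_{w_1})\cdots(1+Z_{w_{j-1}})=\sum_uN_u(j)Z_u,\qquad d_i=\eps(j).
\]
For all other $i$ we have $d_i=0$. This proves \eqref{read}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_main}(i)]
The conditional law of the values given the times is weakly continuous in the times. So it is the same in both models at all times. Time $0$ gives $\sigma=\tilde\sigma$. Dividing characteristic functions, we find that $X$ and $\tilde X$ have the same $n$-dimensional marginals.

Take $C=C(f)\cup C(\tilde f)$, a level $y\notin C$, a small $\eta$ and exact gates. A curve with $K$ laps takes each value at most $K$ times. So there are only countably many $t$ at which $X(t)$ or $\tilde X(t)$ has an atom at a threshold. Fix another time $t\in(0,1)$, and take grids that contain $t=u_l$, avoid the exceptional times and have mesh tending to $0$. By Lemma~\ref{l_read}, $\E S_l$ is the same in both models. On any grid, at most $K$ steps of $X$ straddle a given threshold, and similarly for $\tilde X$. So $S_l$ is bounded uniformly in the grid. For each path, \eqref{read} holds once the mesh is small.

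Let $\mu_j$ and $\tilde\mu_j$ be the laws of $\tau_j(y)$ and $\tilde\tau_j(y)$. Dominated convergence, for all non exceptional $t$, gives
\begin{equation}\label{key}
\sum_{j\in J(y)}(\eps P+P')(j)\,\mu_j=\sum_{j\in\tilde J(y)}(\tilde\eps\tilde P+\tilde P')(j)\,\tilde\mu_j .
\end{equation}
On the right, the same formal combinations are evaluated on the word of $\tilde f$. As $n\geq2$, we may take $P=0$ and $P'=1$. This gives $|J(y)|=|\tilde J(y)|$. Relabel both sets as $1,\dots,p$ in increasing order. As $n\geq\nu(f)$, the function $\eps P+P'$ on $J(y)$ is arbitrary. So there are real numbers $A_{ji}$ with
\[
\mu_j=\sum_{i=1}^pA_{ji}\,\tilde\mu_i,\qquad j=1,\dots,p.
\]
By (A1), successive crossings of $y$ are separated by a deterministic positive time, in both models. Hence the minima of the supports of $\mu_1,\dots,\mu_p$ increase strictly, and so do those of $\tilde\mu_1,\dots,\tilde\mu_p$. If $i(j)$ is the first index with $A_{ji}\neq0$, then $\min\operatorname{supp}\mu_j=\min\operatorname{supp}\tilde\mu_{i(j)}$. So $i(\cdot)$ is strictly increasing, and $i(j)=j$. The same argument with maxima shows that the last such index is also $j$. Thus $A$ is diagonal, and comparing masses gives $\mu_j=\tilde\mu_j$.

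The level set $\{f_{ES}=y\}$ consists of the means of the $\mu_j$. So $f_{ES}$ and $\tilde f_{ES}$ have the same level sets for all $y\notin C$. They agree outside a finite set, hence everywhere. If $t$ is the mean of $\mu_j$, then $H\circ\phi^{-1}(t)$ has law $\mu_j$, and likewise in the second model. This gives the last claim for all but finitely many $t$, and continuity gives the rest.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_three}]
By Proposition~\ref{p_index}, $\nu(f)\leq3$, with equality if $\kappa\geq3$. The negative statement thus follows from Theorem~\ref{t_main}(ii).

Identity \eqref{key} did not use (A1). The two patterns have the same end values, since the marginals agree. If they also have the same word, both sides of \eqref{key} have the same coefficients. Then $\mu_j=\tilde\mu_j$ and we conclude as above.

To compare the words, consider the coefficient of $Z_a$ in $\Pi_l$, with $u_l=t$. It is a sum of functions of two coordinates, and it is bounded by the number of laps. By the proof of Lemma~\ref{l_read}, it equals the number of turning points with letter $a$ before time $t$, provided the grid is fine and $X(t)$ is more than $\eta$ from $C$. Let the mesh tend to $0$, and then let $\eta\to0$ along a sequence. The expectation of this number is then the same in both models, for all but countably many $t$. Letting $t\to1$ shows that $\tilde f$ has the same letters as $f$, each once. The time at which a letter occurs has the same law in both models. Ordering the letters by their mean times shows that the words agree.
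\end{proof}

\subsection{Non identifiability below the threshold}

As is usual for such results, the two warping laws will be the positive and negative parts of a signed measure. We build a signed law of warps under which the timing of a small piece of the pattern does not depend on where the piece lies. Isolated observations then contribute nothing, and groups of nearby observations can only count subwords.

\subsubsection{Signed laws of increasing sequences}

The coordinates of a strictly increasing random sequence cannot have equal laws. With signed weights, all subsequences of a given length can have the same law. For example, if $a<b<c$, both marginals of $\delta_{(a,b)}+\delta_{(b,c)}-\delta_{(a,c)}$ equal $\delta_b$.

\begin{lemma}\label{l_spread}
There are finitely supported signed measures $\rho_k$ of mass one on $\{0<z_1<\dots<z_k<1\}$, $k\geq0$, such that the marginal of $\rho_k$ on any $k'$ coordinates is $\rho_{k'}$.
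\end{lemma}

\begin{proof}
Let $\omega$ be a finitely supported signed measure on increasing $r$-tuples, whose marginals on proper subsets of the coordinates all vanish. We claim that $\omega$ is a linear combination of products
\begin{equation}\label{prod}
\bigotimes_{i=1}^r(\delta_{a_i}-\delta_{a_i'}),\qquad a_1<a_1'<a_2<\dots<a_r<a_r'.
\end{equation}
Number the values used by $\omega$ as $1,2,\dots$ in increasing order. Since its marginals vanish, $\omega$ is a combination of the products $\bigotimes_i(\delta_{a_i}-\delta_{a_i+1})$, with coefficients $\omega(z_i\leq a_i\text{ for all }i)$. If $a_{i+1}\leq a_i+1$ for some $i$, the condition $z_i\leq a_i$ follows from $z_i<z_{i+1}\leq a_{i+1}$. The coefficient is then computed from a proper marginal, and is zero. This proves the claim.

Let $S\subset\{1,\dots,k\}$ have $r$ elements. Place the factors of \eqref{prod} at the coordinates in $S$, and fill the other coordinates with point masses in the gaps, keeping the order strict. This lifts $\omega$ to a measure on increasing $k$-tuples. Its marginal on $S$ is $\omega$, and its marginal on any set not containing $S$ is zero.

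Suppose that $\rho_0,\dots,\rho_{k-1}$ are constructed. Start from the zero measure on $k$-tuples, and treat the proper subsets $S$ by increasing size, beginning with the empty set. When $S$ is reached, the difference between $\rho_{|S|}$ and the current marginal on $S$ has vanishing proper marginals. Adding its lift corrects the marginal on $S$ and changes none of those already treated. The final measure is $\rho_k$.
\end{proof}

\subsubsection{A standard form of the pattern}

Fix $n<\nu(f)$. There is a gap between consecutive points of $C(f)$ such that, with $J$ the set of laps crossing it, $V_n$ restricts to a proper subspace of $\R^J$. So does $\eps V_n$.

Let $B$ be a large integer, depending only on $n$. Divide every gap of $C(f)$ into $2B+1$ equal \emph{bands}. Let $F:[0,L]\to\R$ run through $f(s_0),\dots,f(s_K)$, crossing one band strictly monotonically on each \emph{cell} $[b,b+1]$, $b=0,\dots,L-1$. Its laps end at integers $0=L_0<\dots<L_K=L$. The \emph{profile} of cell $b$ is the function $F(b+\cdot)$ on $[0,1]$. We choose the profiles as follows.
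\begin{itemize}
\item Except on the first and last cell, the profile depends only on the band, the direction, and which ends of the cell are turning points.
\item For such cells with no turning end, the downward profile of a band is the reflection $x\mapsto\gamma(1-x)$ of its upward profile $\gamma$.
\item $F$ is Morse. For this we take $F(s)=F(L_k)\pm(s-L_k)^2$ near turning points and slope $\pm1$ near the other integers. If $f$ is Morse, we instead copy the germs of $f$ at the two ends.
\end{itemize}
Then $F=f\circ g$ for an increasing homeomorphism $g:[0,L]\to[0,1]$. If $f$ is Morse, $g$ is a $C^\infty$ diffeomorphism by the Morse lemma. For $j\in J$, the \emph{marked cell} $b_j$ is the cell on which lap $j$ crosses the middle band of the chosen gap. It satisfies $|b_j-L_k|\geq B$ for all $k$.

For $R<B$, a function $\ell$ on cells is \emph{$R$-local} if the following two conditions hold. When $|b-L_k|>R$ for all $k$, the value $\ell(b)$ depends only on the band and the direction of $b$. When $|b-L_k|\leq R$ with $0<k<K$, it depends only on $w_k$ and $b-L_k$. There is no condition within distance $R$ of $0$ or $L$. The $R$-local functions form an algebra. As long as the range stays below $B$, a shift by one cell raises it by at most one. Any function of the profile is $1$-local.

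\begin{lemma}\label{l_sum}
Given $p$ and $R$, the following holds for all large $B$. Let $\ell_1,\dots,\ell_p$ be $R$-local, and let $r_0,\dots,r_p\in\{1,\dots,R\}$. Sum $\ell_1(k_1)\cdots\ell_p(k_p)$ over all $k_1,\dots,k_p$ with $k_{i+1}-k_i\geq r_i$ for $0\leq i\leq p$, where $(k_0,k_{p+1})=(0,b_j)$. As a function of $j\in J$, this sum is the restriction of an element of $\cP_p$. The same holds with $(k_0,k_{p+1})=(b_j,L-1)$.
\end{lemma}

\begin{proof}
The case $p=0$ is trivial. In this proof, local means $R'$-local for some $R'$ bounded in terms of $p$ and $R$. View $\cP_r$ as a space of functions on cells, constant on each lap. Let $\cL_r$ be spanned by the products of a local function and an element of $\cP_r$, with $\cL_{-1}=0$. Put $\Delta h(b)=h(b+1)-h(b)$ and $\Sigma h(b)=\sum_{k<b}h(k)$. Let $e_a$ be the indicator of the cells that end at a turning point with letter $a$. It is local, and \eqref{rec} reads
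\[
N_{ua}=\Sigma(e_aN_u),\qquad\Delta N_{ua}=e_aN_u.
\]
By induction on $r$, bounded shifts preserve $\cL_r$ and, for $r\geq1$, change an element of $\cP_r$ by an element of $\cL_{r-1}$. Values shifted in from outside $\{0,\dots,L-1\}$ may be set to zero, since local functions are arbitrary near the ends.

Every local function can be written on $\{0,\dots,L-2\}$ as
\begin{equation}\label{cob}
\ell=\Delta\Theta+\sum_a\lambda_ae_a,
\end{equation}
with $\Theta$ local and $\lambda_a\in\R$. Indeed, summing over bands in each direction gives a function $\Theta_0$ of band and direction such that $\ell-\Delta\Theta_0$ vanishes away from the $L_k$. The sum of $\ell-\Delta\Theta_0$ around a turning point depends only on its letter $a$. Call it $\lambda_a$. The remainder $\ell-\Delta\Theta_0-\sum_a\lambda_ae_a$ has sum zero around each turning point. Its image under $\Sigma$ is therefore local, and adding it to $\Theta_0$ gives $\Theta$.

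For $P\in\cP_r$, identity \eqref{cob} gives
\[
\ell P=\Delta(\Theta P)-\Theta(\cdot+1)\,\Delta P+\sum_a\lambda_ae_aP.
\]
The operator $\Sigma$ sends the first term into $\cL_r$ and the last into $\cP_{r+1}$. The middle term is in $\cL_{r-1}$. By induction, $\Sigma\cL_r\subset\cP_{r+1}+\cL_r$. The same holds for sums from the right, since $\sum_{k>b}h(k)$ is a constant minus $h(b)+\Sigma h(b)$.

The sum in the lemma is obtained from the constant $1$ in $p$ rounds. Each round multiplies by a local function, sums, and shifts. The constraint at $0$ or $L-1$ is absorbed in the first local function. So the sum is the value at $b_j$ of an element of $\cP_p+\cL_{p-1}$. At marked cells, a local function depends only on $\eps(j)$, so it agrees with an element of $\cP_1$. We conclude by $\cP_1\cP_{p-1}\subset\cP_p$.
\end{proof}

\subsubsection{A signed law of warps}

Let $\chi$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. Let $M\geq2+2\|\chi'\|_\infty$ be an integer. With $U_1,\dots,U_{L-1}$ independent and uniform on $[0,1]$, put
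\[
\Psi(s)=Ms+\sum_{i=1}^{L-1}U_i\,\chi(s-i).
\]
This maps $[0,L]$ onto $[0,ML]$, and $\Psi'\geq2$. Independently of $U$, give $(z_1,\dots,z_{ML-1})$ the signed law $\rho_{ML-1}$, and put $z_0=0$, $z_{ML}=1$. Let $\lambda>0$ be a lower bound for all increments $z_{l+1}-z_l$ on the finite support. Let $\zeta$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ near $1$. Define
\[
h_0(l+x)=z_l+\lambda x+(z_{l+1}-z_l-\lambda)\zeta(x)\quad(0\leq x\leq1),\qquad h=h_0\circ\Psi.
\]
Then $h:[0,L]\to[0,1]$ is a $C^\infty$ diffeomorphism with $h'\geq2\lambda$.

Take a smooth $\beta$ supported in $(0,1)$, with $\beta(1-x)=\beta(x)$, $\beta(1/2)>0$ and $|\beta'|\leq\lambda$. Let $\Lambda$ be the signed law of $h$. For $j\in J$, let $\Lambda_j$ be the signed law of $h+\beta(\cdot-b_j)$. These are finite signed measures of mass one. They are carried by a compact family of $C^\infty$ diffeomorphisms with derivative at least $\lambda$.

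Fix $t_1,\dots,t_n\in(0,1)$. Let $Q$ and $Q_j$ be the images of $\Lambda$ and $\Lambda_j$ under $h\mapsto(h^{-1}(t_k))_{k\leq n}$. For $a_1,\dots,a_n\in[0,L]$,
\begin{equation}\label{surv}
Q_j\Big(\prod_k(a_k,\infty)\Big)=\Lambda\big(h(a_k)+\beta(a_k-b_j)<t_k\text{ for all }k\big),
\end{equation}
and the same formula without $\beta$ holds for $Q$.

A \emph{box} is a product $\prod_k(i_k,i_k+1]$ of cells. On a box, $Q_j$ and $Q$ are determined by the mixed differences of \eqref{surv} over its closure. So $Q_j-Q$ vanishes on a box unless some $i_k$ equals $b_j$. For the remaining boxes, split the set $\{0,i_1,\dots,i_n,L-1\}$ into \emph{clusters}, cutting wherever consecutive elements differ by at least $3$. For large $B$, the cells $0$, $b_j$ and $L-1$ lie in three different clusters: two \emph{end} clusters and the \emph{marked} cluster. Their \emph{positions} are these three cells. The other clusters are \emph{free}, and the position of a free cluster is its least element.

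The \emph{layout} of the box records the order of the clusters, which one is marked, the indices $k$ belonging to each, and the offset of each $i_k$ from the position of its cluster. For given $j$, the boxes with a given layout correspond to the choices of positions for the free clusters. The only constraints are lower bounds on the differences of consecutive positions. These bounds depend on the layout alone and are bounded in terms of $n$.

\begin{lemma}\label{l_box}
The restriction of $Q_j-Q$ to a box, translated to $(0,1]^n$, is a signed measure $\varpi$ that depends only on the layout, and not on $j$ or on the positions. It is zero if some free cluster contains only one index. If the marked cluster contains only the index $k$, the reflection $x_k\mapsto1-x_k$ changes $\varpi$ into $-\varpi$.
\end{lemma}

\begin{proof}
Put $a_k=i_k+x_k$ with $x\in[0,1]^n$. The variable $\Psi(a_k)$ involves at most $U_{i_k}$ and $U_{i_k+1}$, so different clusters use disjoint sets of the $U_i$. Subtract from each $\Psi(a_k)$ the integer $M$ times the position of its cluster. The joint law of the resulting variables depends only on the layout and on $x$.

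Given $U$, the value $h(a_k)$ is a fixed function of the fractional part of $\Psi(a_k)$ and of $z_l,z_{l+1}$, where $l=\lfloor\Psi(a_k)\rfloor$. (If $a_k=L$, it is simply $1$.) Points of different clusters are at least $2$ apart, so their images under $\Psi$ are at least $4$ apart. Hence different clusters use disjoint sets of the $z_l$, in the order of the clusters, and only the end clusters can use $z_0$ or $z_{ML}$. By Lemma~\ref{l_spread}, the joint signed law of the interior $z_l$ in use depends only on their number. Therefore the signed law of $(h(a_k))_k$ depends only on the layout and on $x$. The same is true of the numbers $\beta(a_k-b_j)$. The first claim follows from \eqref{surv}.

Suppose that $k$ is alone in a free or marked cluster. One of $\chi(x_k)$ and $\chi(x_k-1)$ equals $1$. So the fractional part of $\Psi(a_k)$ is uniform, and it is independent of the other $\Psi(a_{k'})$. By Lemma~\ref{l_spread} again, the integer part plays no role. Hence the signed law of $(h(a_{k'}))_{k'}$ does not depend on $x_k$.

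If the cluster is free, \eqref{surv} and its analogue for $Q$ are constant in $x_k$, and $\varpi=0$. If it is marked, their difference depends on $x_k$ only through $\beta(x_k)$. This difference is symmetric about $1/2$ and right continuous, hence continuous in $x_k$. Its increments change sign under the reflection, which is the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_main}(ii)]
For a bounded measurable $\psi$ on $\R^n$, put
\[
A(j)=\int\psi\big(F(a_1),\dots,F(a_n)\big)\,(Q_j-Q)(da),\qquad j\in J.
\]
We claim that $A$ is the restriction of an element of $\eps V_n$. It is enough to treat the boxes of one layout, with $r$ free clusters. By Lemma~\ref{l_box}, we may assume that each free cluster contains at least two indices.

A box contributes $\int\psi(\gamma_1(x_1),\dots,\gamma_n(x_n))\,\varpi(dx)$, where $\gamma_k$ is the profile of cell $i_k$. The profiles in the end clusters are fixed. Those in the marked cluster depend only on $\eps(j)$. The list of profiles in a free cluster takes finitely many values, and the indicator of each value is a local function of the position. Expand over these values, and sum over the positions on each side of $b_j$ by Lemma~\ref{l_sum}. Since $\cP_p\cP_{r-p}\subset\cP_r$, the contribution of the layout is a finite sum of terms
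\[
\omega(\eps(j))\,P(j),\qquad P\in\cP_r,\quad\omega:\{-1,1\}\to\R.
\]
If the marked cluster contains two or more indices, then $n\geq2r+2$, and each term lies in $V_{2r+2}=\eps V_{2r+2}\subset\eps V_n$. If it contains one index, then $n\geq2r+1$. In that case, reversing the direction reflects the marked profile, so $\omega(-1)=-\omega(1)$ by Lemma~\ref{l_box}. Each term then lies in $\eps\cP_r=\eps V_{2r+1}\subset\eps V_n$. This proves the claim.

Choose a nonzero $\alpha\in\R^J$ orthogonal to the restrictions of $\eps V_n$. It depends neither on $\psi$ nor on the $t_k$. Put
\[
\mu=\sum_{j\in J}\alpha_j(\Lambda_j-\Lambda).
\]
This signed measure has mass zero. By the claim, all $n$-dimensional marginals of $F\circ h^{-1}$ under $\mu$ vanish. On the other hand,
\[
\int h(b_j+1/2)\,\mu(dh)=\alpha_j\,\beta(1/2),
\]
which is nonzero for some $j$. The positive and negative parts of $\mu$ have the same nonzero mass. Normalize them to probability measures, and let $h^+$ and $h^-$ have these laws.

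Put $H=h^+\circ g^{-1}$ and $\tilde H=h^-\circ g^{-1}$. The curves $f\circ H^{-1}=F\circ(h^+)^{-1}$ and $f\circ\tilde H^{-1}=F\circ(h^-)^{-1}$ have the same $n$-dimensional marginals, and $\phi\neq\tilde\phi$. An increasing homeomorphism that leaves $f$ invariant permutes each of its finite level sets, so it is the identity. Hence $f\circ\phi^{-1}\neq f\circ\tilde\phi^{-1}$. Since $F$ is Morse and $h^\pm$ lie in a compact family of diffeomorphisms, (A2) holds. If $f$ is Morse, then $g$ is a diffeomorphism, which gives the last statement.
\end{proof}

\subsection{Proofs of the asymptotic results}

\begin{proof}[Proof of Theorem~\ref{t_cons}]
On $\cM_R$, the map $\vartheta\mapsto\mathbb P_\vartheta$ is continuous for $\mathrm d$, by dominated convergence. The structural expectation is continuous for the uniform norm. Indeed, $\E\Gamma^{-1}$ depends continuously on $\vartheta$, and inversion is continuous on the homeomorphisms of $[0,1]$.

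Let $\mathbb P$ be the true law of $W_1$. Jensen's inequality and the moment bound for averages of bounded independent variables give $\E\,\mathrm d(\mathbb P_m,\mathbb P)^6=O(m^{-3})$. By the Borel--Cantelli lemma, $\mathrm d(\mathbb P_m,\mathbb P)=o(m^{-1/4})$ almost surely.

By (A2), there is a least $R_0$ such that $\mathbb P=\mathbb P_\vartheta$ for some $\vartheta\in\cM_{R_0}$. For $R<R_0$, the image of $\cM_R$ is compact, hence at positive distance from $\mathbb P$. So, almost surely, $\hat R=R_0$ for large $m$, and every limit point $\vartheta^*$ of $\hat\vartheta$ satisfies $\mathbb P_{\vartheta^*}=\mathbb P$. By Theorem~\ref{t_main}(i), $\vartheta^*$ has structural expectation $f_{ES}$. In particular it has the same number of laps and the same heights as $f$. Compactness of $\cM_{R_0}$ gives all the claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t_clt}]
By Theorem~\ref{t_cons} and (T), the following holds almost surely for large $m$. The directions, $J(y)$ and the word are recovered, the latter up to the names of its letters, and each $\hat v_a$ is within $\eta/2$ of the true height. We may therefore treat $P$ and $P'$ as fixed.

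Fix $y\in I$ and centres $v$ within $\eta/2$ of the true heights. Let $u_1,\dots,u_D$ be independent of each other and of $X$, with $u_l$ uniform on the $l$th bin. By (T), Lemma~\ref{l_read} applies almost surely and gives $S_l=\one\{\tau_j(y)<u_l\}$. The times of a subject occupy a given set $A$ of $n$ bins with probability $n!/D^n$. Given this event, the ordered times are distributed as $(u_l)_{l\in A}$. Hence, with $X=X_1$,
\[
\E\big[\Phi_{y,v}(W_1)\mid X\big]=1-\frac1D\sum_{l=1}^D\Prob\big(u_l>\tau_j(y)\mid X\big)=\tau_j(y).
\]
So the kernel is exactly unbiased for all such $v$. With $\mathbb G_m=\sqrt m(\mathbb P_m-\mathbb P)$, for large $m$,
\[
\sqrt m\,\big(\hat\theta_j(y)-\theta_j(y)\big)=\mathbb G_m\Phi_{y,\hat v},\qquad y\in I.
\]
The kernel $\Phi_{y,v}$ is a fixed polynomial in the indicators of the bins of the $t_{1k}$ and in indicators that a $Y_{1k}$ lies in a half-line. Indicators of half-lines form a Donsker class, and finite sums and products of uniformly bounded Donsker classes are Donsker \cite[Section 2.10]{vdVW}. So $\{\Phi_{y,v}\}$ is a bounded Donsker class.

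The kernels $\Phi_{y,v}$ and $\Phi_y$ differ only if some $Y_{1k}$ lies between an entry or exit level and its displaced copy. The law of $Y_{1k}$ has no atom, because the level sets of $X$ are finite. Hence $\sup_y\|\Phi_{y,v}-\Phi_y\|_{L^2(\mathbb P)}\to0$ as $v$ tends to the true heights. Asymptotic equicontinuity gives $\sup_y|\mathbb G_m(\Phi_{y,\hat v}-\Phi_y)|\to0$ in probability, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c_band}]
The kernels and their squares form Glivenko--Cantelli classes. With the $L^2$ continuity above, this gives $\hat s^2(y)\to\mathrm{var}\,\Phi_y(W_1)$. This variance is positive, since $\Phi_y(W_1)$ has positive mean and vanishes with positive probability. Slutsky's lemma gives the confidence interval.

The function $\theta_j$ is strictly monotone, with derivative $1/f_{ES}'(t)$ at $y_0$. By Theorem~\ref{t_clt}, $\hat\theta_j-t$ has the sign of $\theta_j-t$ outside a neighbourhood of $y_0$ of radius $O_P(m^{-1/2})$. The map $y\mapsto\Phi_y$ is continuous in $L^2(\mathbb P)$. So, uniformly on that neighbourhood,
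\[
\hat\theta_j(y)-t=\frac{y-y_0}{f_{ES}'(t)}+\frac{\mathbb G_m\Phi_{y_0}}{\sqrt m}+o_P(m^{-1/2}).
\]
It follows that $\sqrt m(\hat y-y_0)=-f_{ES}'(t)\,\mathbb G_m\Phi_{y_0}+o_P(1)$.
\end{proof}

\end{document}
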